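# A SHORT PROOF OF THE ALMOST COMPLETE CONVERGENCE OF A RECURSIVE KERNEL DENSITY ESTIMATOR WITH COMPLETE AND CENSORED DATA

Claude

*Autonomous unpublished manuscript*

In this note, we give a short, self-contained proof of the theorems of Leulmi, Leulmi, Mezhoud and Belaloui on the almost complete convergence of a recursive kernel density estimator. One elementary lemma on nonnegative sums controls both the kernel sum and the Kaplan–Meier weights. It also improves the stochastic rate from $\sqrt{\ln n/(nh_n^2)}$ to $\sqrt{\ln n/(nh_n)}$. Finally, we show by an example that their convention of keeping the observations away from the upper endpoint cannot be dropped.

*Keywords:* recursive kernel estimator, density, almost complete convergence, right censored data, Kaplan–Meier estimator

*Classification:* 62G07, 62G20, 62N01

## 1. INTRODUCTION

Recursive kernel estimators of a density give each observation its own bandwidth. They go back to [13], and [1] studied the almost sure convergence of a one-parameter family of them. Under right censoring, [11] treated a recursive estimator of the conditional density.

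More recently, [12] adapted the family of [1] to censored data. Its main result, Theorem 4.5, is the uniform almost complete convergence of this estimator, with a rate. That theorem and its pointwise and complete data versions are obtained through ten lemmas. These rely on Hoeffding's inequality, Bochner's theorem, a Toeplitz-type lemma from [1], and the Dvoretzky–Kiefer–Wolfowitz inequality for the Kaplan–Meier estimator [2]. The last is a substantial result of empirical process theory, on which the concentration inequalities of [8] also rest.

Our aim is to prove all four theorems without any of these tools. We use two observations.

- The empirical survival function, minus the logarithm of the Kaplan–Meier estimator, and the density estimator are all nonnegative sums, and each supplies the denominators of the next. One deviation lemma therefore serves for all three.
- The recursive weights matter only through the inequality (1) below. It bounds both the summands and the bias, so no limit of a weighted average has to be computed.

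The ingredients are classical. We keep from [9] and [12] the pseudo-estimator and the separation of bias and deviation. The deviation lemma combines the exponential moment method of Bernstein and Chernoff [5] with the bracketing argument of the Glivenko–Cantelli theorem, as in [3]. Comparing the logarithm of the Kaplan–Meier estimator with a sum goes back to [4], and the almost sure rate $\sqrt{\ln n/n}$ for that estimator is due to [7]. We prove everything that we need from these works.

Section 2 defines the estimators, and Section 3 states the theorems and reduces them to lemmas. Section 4, which is not part of the proof, discusses the assumptions. The lemmas are proved in the Appendix.

## 2. ESTIMATION

Let $T_1,T_2,\dots$ be independent copies of a lifetime $T\ge0$ with density $f$. Fix a probability density $K$, a number $\ell\in[0,1]$ and a positive nonincreasing sequence $(h_n)$. Put
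$$K_h(x)=\frac1hK\Big(\frac xh\Big),\qquad w_i=w_{n,i}=\frac{h_i^{1-\ell}}{\sum_{j=1}^nh_j^{1-\ell}}\quad(1\le i\le n).$$
Since $h_i^{-\ell}\le h_n^{-\ell}$ and $h_j^{1-\ell}\ge h_n^{1-\ell}$, we have
$$\sum_{i=1}^nw_i=1,\qquad w_i\le\frac{h_i}{nh_n}.\tag{1}$$
For complete data, the estimator of [1] is
$$\bar f_n^\ell(t)=\sum_{i=1}^nw_iK_{h_i}(t-T_i).$$

For censored data, the pairs $(T_i,C_i)$ are independent copies of $(T,C)$, where $C\ge0$ has a continuous survival function $G$. One observes $Y_i=T_i\wedge C_i$ and $\delta_i=1_{\{T_i\le C_i\}}$, under the following assumption.

- (C.1) $T$ is independent of $C$.

The survival function $H(y)=P(T>y)G(y)$ of $Y=T\wedge C$ is then continuous, so there are almost surely no ties. Write
$$T_Y=\sup\{y:H(y)>0\},\qquad H_n(y)=\frac1n\sum_{i=1}^n1_{\{Y_i>y\}},$$
and let $Y_{(1)}<\dots<Y_{(n)}$ be the ordered observations. As $nH_n(Y_{(i)})=n-i$, the Kaplan–Meier estimator [10] of $G$ is
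$$G_n(y)=\prod_{i\le n:\ Y_i\le y,\ \delta_i=0}\frac{H_n(Y_i)}{H_n(Y_i)+1/n}\quad\text{for }y<Y_{(n)},\tag{2}$$
and $G_n(y)=0$ otherwise.

We estimate $f$ on a nonempty compact set $S\subset\mathbb R$. In the censored case, $\max S<T_Y$, and we fix any $\theta>0$ with $\max S<\theta<T_Y$. As prescribed in Remark 3.1 of [12], and as used in its proofs, the sums run over the observations in $[0,\theta]$. The pseudo-estimator and the estimator are thus
$$\widetilde f_n^\ell(t)=\sum_{i\le n:\ Y_i\le\theta}w_iK_{h_i}(t-Y_i)\frac{\delta_i}{G(Y_i)},\qquad
\widehat f_n^\ell(t)=\sum_{i\le n:\ Y_i\le\theta}w_iK_{h_i}(t-Y_i)\frac{\delta_i}{G_n(Y_i)}.\tag{3}$$
Section 4 shows that the censored data theorems are false without this convention. A denominator in (3) can vanish only if $Y_{(n)}\le\theta$. This event has the summable probability $(1-H(\theta))^n$, so the value given to the estimator on it does not matter.

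## 3. POINTWISE AND UNIFORM ALMOST COMPLETE CONVERGENCE

We write $Z_n=O_{a.co}(u_n)$ if $\sum_nP(|Z_n|>Au_n)<\infty$ for some constant $A$, and $Z_n=o_{a.co}(1)$ if $\sum_nP(|Z_n|>\varepsilon)<\infty$ for every $\varepsilon>0$. The pointwise results are the case $S=\{t\}$. We use the following conditions.

- (H.1) $h_n\to0$ and $\ln n/(nh_n)\to0$.
- (H.2) $\beta_{n,3}=\frac1n\sum_{i=1}^n(h_i/h_n)^3$ is bounded.
- (F.1) $f$ is continuous at every point of $S$.
- (F.2) $f$ is twice continuously differentiable around every point of $S$.
- (K.1) $K$ is bounded and vanishes outside some interval $[-\rho,\rho]$.
- (K.2) $\int vK(v)\,dv=0$.
- (K.3) There are $L,\beta>0$ such that $|K(x)-K(y)|\le L|x-y|^\beta$ for all real $x,y$.

**Remark 3.1.** These are the conditions of [12], in the sense in which its proofs use them (see Section 4.2). Our (H.2) is weaker, since [12] requires the analogous averages to converge for every exponent $r\le3$.

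### 3.1. Complete data

**Theorem 3.2.** Suppose that (H.1), (H.2) and (K.1) hold, and also (K.3) unless $S$ is a single point.

(i) Under (F.1),
$$\sup_{t\in S}|\bar f_n^\ell(t)-f(t)|=o_{a.co}(1).$$

(ii) Under (F.2) and (K.2),
$$\sup_{t\in S}|\bar f_n^\ell(t)-f(t)|=O(h_n^2)+O_{a.co}\left(\sqrt{\frac{\ln n}{nh_n}}\right).$$

We prove this for every sum of the form
$$g_n(t)=\sum_{i=1}^nw_iK_{h_i}(t-T_i)V_i,\qquad 0\le V_i\le c,\qquad E(V_i\mid T_i)=1_{\{T_i\le\theta\}},\tag{4}$$
where the pairs $(T_i,V_i)$ are independent, $c$ is a constant and $\max S<\theta\le\infty$. The choice $V_i=1$, $\theta=\infty$ gives $\bar f_n^\ell$. The result for $g_n$ follows from the triangle inequality and the next two lemmas.

**Lemma 3.3.** Under (H.1), (H.2), (K.1) and (F.1), we have $\sup_S|Eg_n-f|\to0$. If (F.2) and (K.2) also hold, this supremum is $O(h_n^2)$.

**Lemma 3.4.** Under the assumptions of Theorem 3.2 (i),
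$$\sup_S|g_n-Eg_n|=O_{a.co}\left(\sqrt{\frac{\ln n}{nh_n}}\right).$$

### 3.2. Censored data

**Theorem 3.5.** Suppose that (C.1), (H.1), (H.2) and (K.1) hold, and also (K.3) unless $S$ is a single point.

(i) Under (F.1),
$$\sup_{t\in S}|\widehat f_n^\ell(t)-f(t)|=o_{a.co}(1).$$

(ii) Under (F.2) and (K.2),
$$\sup_{t\in S}|\widehat f_n^\ell(t)-f(t)|=O(h_n^2)+O_{a.co}\left(\sqrt{\frac{\ln n}{nh_n}}\right).$$

**Remark 3.6.** Since $\sqrt{\ln n/(nh_n)}\le\sqrt{h_1}\sqrt{\ln n/(nh_n^2)}$, our two theorems imply Theorems 3.2, 3.5, 4.1 and 4.5 of [12]. For $h_n=n^{-1/5}$, the error bound becomes $n^{-2/5}\sqrt{\ln n}$ instead of $n^{-3/10}\sqrt{\ln n}$. This is the familiar almost sure order for nonrecursive estimators, see [6].

Only one more lemma is needed.

**Lemma 3.7.** Under (C.1),
$$\Delta_n:=\sup_{0\le y\le\theta}\left|\frac{G(y)}{G_n(y)}-1\right|=O_{a.co}\left(\sqrt{\frac{\ln n}n}\right).$$

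*Proof of Theorem 3.5.* By (C.1) and the continuity of $G$, we have $E(\delta_i\mid T_i)=G(T_i)$. Hence $\widetilde f_n^\ell$ has the form (4), with $V_i=\delta_i/G(T_i)$ if $T_i\le\theta$, $V_i=0$ otherwise, and $c=1/G(\theta)$. So (i) and (ii) hold for $\widetilde f_n^\ell$, and in particular $\sup_S\widetilde f_n^\ell=O_{a.co}(1)$. The terms in (3) are nonnegative, and therefore
$$\sup_S|\widehat f_n^\ell-\widetilde f_n^\ell|\le\Delta_n\sup_S\widetilde f_n^\ell=O_{a.co}\left(\sqrt{\frac{\ln n}n}\right).$$
As $h_n\le h_1$, both conclusions pass to $\widehat f_n^\ell$. □

## 4. DISCUSSION OF THE ASSUMPTIONS

### 4.1. The restriction to $[0,\theta]$

Let $f_n^*$ be the second sum in (3) taken over all $i\le n$, a term with zero numerator counting as zero. If $\max S+\rho h_1<T_Y$, for instance if $T_Y=\infty$, we may choose $\theta\ge\max S+\rho h_1$. Then $f_n^*=\widehat f_n^\ell$ on $S$, and Theorem 3.5 applies to $f_n^*$.

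Remark 3.1 of [12] justifies the restriction by $h_n\to0$. However, the first observations keep their bandwidths for ever, and their windows may reach $T_Y$. The following example shows that the restriction must in general be part of the definition.

**Example 4.1.** Take $P(T>y)=1-y$ and $G(y)=(1-y)^9$ on $[0,1]$, with $T$ and $C$ independent. Let $S=\{1/2\}$, $\ell=0$, $h_i=i^{-1/5}$ and $K(x)=\frac34(1-x^2)_+$. All the listed conditions, here and in [12], hold.

The subdensities of $Y_i$ on $\{\delta_i=1\}$ and $\{\delta_i=0\}$ are $(1-y)^9$ and $9(1-y)^9$. So $\delta_i$ is independent of $Y_i$, and $P(\delta_i=1)=1/10$. For $n\ge3$, the event $D_n=\{Y_1=Y_{(n-1)},\ \delta_1=1\}$ has probability $1/(10n)$, and
$$E\big(G_n(Y_1)\mid D_n\big)=\prod_{r=3}^n\Big(1-\frac9{10r}\Big)\le3n^{-9/10}.$$
By Markov's inequality, $G_n(Y_1)\le6n^{-9/10}$ with conditional probability at least $1/2$. Moreover, $K(1/2-Y_1)\ge9/16$ and $\sum_{j\le n}h_j\le\frac54n^{4/5}$. Keeping only the first term of $f_n^*$, we obtain
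$$P\Big(f_n^*(1/2)\ge\frac3{40}\,n^{1/10}\Big)\ge\frac1{20n}.$$
Thus $f_n^*(1/2)$ does not converge almost completely, whatever nonnegative value is given to the term of $Y_{(n)}$.

**Remark 4.2.** Theorem 3.5 always holds for $f_n^*$ in the almost sure sense. Indeed, on $S$, only the finitely many indices with $\max S+\rho h_i>\theta$ contribute to $f_n^*-\widehat f_n^\ell$. By (1), each contributes at most $\|K\|_\infty/(nh_nG_n(Y_i))$. Since $Y_i<T_Y$ almost surely, Lemma 3.7, applied along a sequence $\theta\uparrow T_Y$, gives $G_n(Y_i)\to G(Y_i)>0$ almost surely. The difference is therefore almost surely $O(1/(nh_n))$, uniformly on $S$.

### 4.2. The regularity conditions

The proofs in [12] use the regularity of $f$ at the points $t-h_iv$ near $S$, as in (F.1) and (F.2). Regularity of the restriction $f|_S$ would not suffice. For the standard exponential density, $S=[0,1]$ and a symmetric kernel, $E\bar f_n^\ell(0)\to1/2\ne f(0)$.

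Similarly, (K.3) is printed in [12] for $x,y\in S$, but is applied to the arguments $(t-T_i)/h_i$, which are not confined to $S$. The printed form would not suffice either. Let $T$ be uniform on $[0,5]$, $S=[2,3]$ and $K=1_U$, where $U$ is a dense open subset of $(-1,1)$ of measure $1$. This kernel vanishes on $S$. For each sample, there is a $t\in S$ such that none of the $n$ points $(t-T_i)/h_i$ lies in the nowhere dense set $[-1,1]\setminus U$. At this $t$, the estimator is at least $4/3$ times the one with kernel $\frac34(1-x^2)_+$, and the latter converges uniformly to $f=1/5$ on $S$.

## 5. CONCLUSION

The four convergence theorems of [12] follow from the weight inequality (1) and one deviation lemma for nonnegative sums. The argument needs no outside result on the Kaplan–Meier estimator. It also asks less of the bandwidths and gains a factor $\sqrt{h_n}$ in the stochastic term.

## 6. APPENDIX

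We begin with the deviation lemma. In its applications, the random functions are monotone, continuous, or defined at a single point, so all suprema and infima are measurable.

**Lemma 6.1.** Let $B>0$ be a constant. For every large $n$, let $m=m_n\ge\ln n$, let $X_1,\dots,X_n$ be independent random functions from a set $I$ to $[0,B]$, which may depend on $n$, and put $Z_n=m^{-1}\sum_iX_i$. Suppose that $EZ_n\le B$ on $I$, and that $I$ is the union of at most $n^B$ nonempty, nonrandom sets $J$ satisfying
$$\sum_{i=1}^nE\Big(\sup_JX_i-\inf_JX_i\Big)\le B.\tag{5}$$
Then $\sup_I|Z_n-EZ_n|=O_{a.co}\big(\sqrt{\ln n/m_n}\big)$.

*Proof.* Fix $J$, and put $W_J^+=\sum_i\sup_JX_i$ and $W_J^-=\sum_i\inf_JX_i$. On $J$ we have $W_J^-\le mZ_n\le W_J^+$. By (5), it follows that $EW_J^\pm\le Bm+B\le2Bm$ and
$$m\sup_J|Z_n-EZ_n|\le\max_\pm|W_J^\pm-EW_J^\pm|+B.\tag{6}$$

Let $W$ be either of these two sums. Its terms $\xi_i$ are independent and lie in $[0,B]$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have, for $|\lambda|\le1/B$,
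$$Ee^{\lambda\xi_i}\le1+(\lambda+B\lambda^2)E\xi_i\le e^{(\lambda+B\lambda^2)E\xi_i},\qquad\text{hence}\qquad Ee^{\lambda(W-EW)}\le e^{2B^2m\lambda^2}.$$
For $\lambda=\pm B^{-1}\sqrt{\ln n/m}$ the last bound equals $n^2$, and Markov's inequality gives
$$P\big(|W-EW|>B(B+4)\sqrt{m\ln n}\big)\le2n^{-B-2}.$$
There are at most $2n^B$ such sums. By (6), we get $\sup_I|Z_n-EZ_n|\le B(B+5)\sqrt{\ln n/m}$ outside an event of probability at most $4n^{-2}$. □

**Proof of Lemma 3.3**

Put $f_\theta=f1_{(-\infty,\theta]}$. By (4), $Eg_n=\sum_iw_i\,K_{h_i}*f_\theta$. Let
$$b(h)=\sup_S|K_h*f_\theta-f|.$$
When $\max S+\rho h\le\theta$, we have
$$b(h)=\sup_{t\in S}\Big|\int_{-\rho}^\rho K(v)\big(f(t-hv)-f(t)\big)\,dv\Big|.$$
As $S$ is compact, (F.1) gives $b(h)\to0$ as $h\to0$. Under (F.2) and (K.2), Taylor's formula gives $b(h)=O(h^2)$. For $h$ bounded away from $0$, $b(h)$ is bounded, because $b(h)\le\|K\|_\infty/h+\max_Sf$.

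Consequently, for each $\varepsilon>0$, and also for $\varepsilon=0$ under (F.2) and (K.2), there is an $M$ such that $b(h)\le\varepsilon+Mh^2$ for *all* $h>0$. By (1),
$$\sup_S|Eg_n-f|\le\sum_{i=1}^nw_i\,b(h_i)\le\varepsilon+\frac M{nh_n}\sum_{i=1}^nh_i^3=\varepsilon+M\beta_{n,3}h_n^2.$$
Both claims follow from (H.1) and (H.2). □

**Proof of Lemma 3.4**

Apply Lemma 6.1 with $I=S$, $m=nh_n$ and
$$X_i(t)=\frac{nh_nw_i}{h_i}\,K\Big(\frac{t-T_i}{h_i}\Big)V_i,$$
so that $Z_n=g_n$. By (H.1), $m\ge\ln n$ for large $n$. The first factor is at most $1$ by (1), so $0\le X_i\le c\|K\|_\infty$. By Lemma 3.3, $\sup_SEg_n$ is bounded.

If $S$ is a point, (5) is trivial. Otherwise, cut $S$ into $O(n^{1+1/\beta})$ sets of diameter at most $h_nn^{-1/\beta}$, which is possible because $h_n\ge1/n$ for large $n$. By (K.3) and $h_i\ge h_n$, each $X_i$ varies by at most $cL/n$ on each of them. All the hypotheses therefore hold for a large enough $B$. □

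**Proof of Lemma 3.7**

Note that $H(\theta)>0$. Put $a_n=\sqrt{\ln n/n}$ and
$$\Lambda_n(y)=\frac1n\sum_{i=1}^n\frac{(1-\delta_i)1_{\{Y_i\le y\}}}{H(Y_i)},\qquad0\le y\le\theta.$$
By (C.1) and the continuity of $G$,
$$E\Lambda_n(y)=-\int_0^y\frac{P(T>u)}{H(u)}\,dG(u)=-\int_0^y\frac{dG(u)}{G(u)}=-\ln G(y).$$

Since $H$ is continuous, $[0,\theta]$ is the union of at most $n$ intervals $J$ with $P(Y\in J)\le1/n$. The $i$th terms of $nH_n$ and of $n\Lambda_n$ lie in $[0,1/H(\theta)]$ and vary on $J$ by at most $1_{\{Y_i\in J\}}/H(\theta)$. So Lemma 6.1 applies to both sums, with $m=n$ and $B=1/H(\theta)$. There is thus a constant $A$ such that, outside events of summable probability,
$$|H_n-H|\le Aa_n\quad\text{and}\quad|\Lambda_n+\ln G|\le Aa_n\quad\text{on }[0,\theta].\tag{7}$$

Assume (7), with $n$ so large that $Aa_n\le H(\theta)/2$. Then $H_n\ge H(\theta)/2$ on $[0,\theta]$, and in particular $Y_{(n)}>\theta$. Taking logarithms in (2) and using the mean value theorem, we find numbers $s_i\in[0,1]$ such that
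$$-\ln G_n(y)=\frac1n\sum_{i=1}^n\frac{(1-\delta_i)1_{\{Y_i\le y\}}}{H_n(Y_i)+s_i/n},\qquad0\le y\le\theta.$$
This is $\Lambda_n(y)$ with the denominator of each nonzero term changed by at most $Aa_n+1/n$. Therefore
$$\sup_{[0,\theta]}\Big|\ln\frac G{G_n}\Big|\le Aa_n+\frac{2(Aa_n+1/n)}{H(\theta)^2}=O(a_n).$$
Since $|e^x-1|\le2|x|$ for $|x|\le1$, the lemma follows. □
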